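# One Regression Descent Step Restores Vanishing Gradients in Wide, Deep Sigmoidal Networks of Small Initial Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression Descent (RD) is a damped Gauss–Newton method that has been reported to cope well with sigmoid activations. We prove that it can undo exponentially vanishing gradients in a single iteration. We consider fully connected networks of depth $L$ with a smooth bounded activation, such as the logistic function or tanh. The biases are Gaussian, the weights are Gaussian with a sufficiently small fixed gain, and the input layer gives linearly independent features. The width lies between a fixed polynomial in the problem size and $2^{L/2}$. At initialization, all eigenvalues of the tangent kernel but one are below $4^{-L}$. After one full-batch RD step with an explicit, exponentially small regularization parameter, all of them exceed a constant independent of $L$. If two early layers start with polynomially smaller variance, RD goes on to interpolate arbitrary standardized labels at a rate that does not degrade with depth: thirteen iterations bring the loss below the reciprocal of the width. We also identify the limiting predictor. From the same starting point, gradient descent with stable step sizes makes essentially no improvement on the constant predictor for $2^L$ iterations. All results hold with high probability and in exact arithmetic.

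## 1 INTRODUCTION

When each layer of a network contracts its input, the gradient reaching the early layers is exponentially small in the depth (Bengio et al., 1994; Glorot and Bengio, 2010). The usual remedies change the architecture or the initialization. Experiments going back to Martens (2010) suggest that a Gauss–Newton optimizer may be a remedy in itself.

Singh et al. (2026) report further evidence of this kind. Their method, Regression Descent (RD), solves a ridge regression in the row space of the Jacobian at every iteration. They find that it performs well with sigmoid activations and leave a fuller study open. Their convergence theorem does not explain the finding. It requires the regularization to dominate the tangent kernel, which makes the update close to a gradient step, and its bound grows with the condition number of that kernel. In a deep sigmoid network the condition number is exponential in the depth.

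We prove that RD can overcome this obstruction in a number of iterations independent of the depth. Three facts drive the proof.

1. The initial network is almost a constant function. RD treats the constant as an intercept and regresses it out, so it can take a long step along an exponentially weak signal.
2. This step adds a rank-one spike to every weight matrix. Consecutive spikes are almost orthogonal, so by themselves they transmit almost nothing.
3. The step also shifts the operating point of each neuron. The curvature of the activation turns these shifts into a coupling between consecutive spikes. The coupling is the same throughout the interior layers, so one scalar can tune all of them to gain one.

Our contributions, for wide networks with Gaussian biases and Gaussian weights of small fixed gain, are the following.

1. One RD step makes the back-propagated gradient of constant order throughout the deep layers (Theorem 1).
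2. If two early layers start with smaller variance, RD converges to zero loss, with an error bound that shrinks by a fixed power of the width at every iteration (Theorem 2).
3. In that case the trained network is uniformly close to the minimum-norm regression on its input features (Theorem 3).
4. Stable gradient descent needs exponentially many iterations. So does RD if its regularization is never exponentially small (Theorem 4).

## 2 RELATED WORK

RD is the Levenberg–Marquardt iteration written in sample space, and is closely related to the Gram–Gauss–Newton method of Cai et al. (2019). Convergence results for such methods include Cai et al. (2019), Zhang et al. (2019), Cayci (2024) and Riedl et al. (2026). They keep the network near its initial linearization. Arbel et al. (2023) study a mean-field regime with one hidden layer, and Bernacchia et al. (2018) treat natural gradient in deep linear networks.

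For gradient descent on deep networks with smooth activations, Du et al. (2019) require width $2^{O(L)}$. So do Nguyen and Mondelli (2020) under LeCun initialization. Allen-Zhu et al. (2019) obtain polynomial width for ReLU networks, starting from weights that already preserve the signal. In our setting the width can be polynomial, the initial signal is exponentially small, and the kernel changes by an exponential factor during training.

Our initialization lies in the ordered phase of Schoenholz et al. (2017). Exponential lower bounds for gradient methods on scalar linear chains are due to Shamir (2019) and Orvieto et al. (2021), and Theorem 4 is in their spirit. Orvieto et al. also give a flow approximation and experiments showing that RMSprop leaves the plateau quickly. Rawal and DeWeese (2026) determine the time of the first escape for gradient flow in nonlinear networks whose first few layers are small. We know of no earlier proof of interpolation in a depth-independent number of iterations for a nonlinear network of polynomial width started in the ordered phase.

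We use several known ideas. Ba et al. (2022) showed that one large gradient step creates a rank-one spike in a two-layer network. Gaussian conditioning comes from Bolthausen (2014) and Bayati and Montanari (2011), and Yang and Hu (2021) apply it to training at fixed depth. Our final phase uses the stable-Jacobian argument of Zhang et al. (2019), applied around the first iterate. The new ingredients are the coupling of the spikes and its control uniformly in depth.

## 3 REGRESSION DESCENT ON DEEP SIGMOIDAL NETWORKS

### 3.1 Preliminary

**Definition 1 (Network).** Let $\phi$ be a nonconstant $C^3$ function such that $\phi,\phi',\phi'',\phi'''$ are bounded by $B\ge1$. The network is

$$h_0=\phi(W_0x+b_0)\in\mathbb R^M,\qquad z_l=W_lh_{l-1}+b_l,\quad h_l=\phi(z_l)\in\mathbb R^N\quad(1\le l\le L),$$

with output $g(x,\theta)=a^\top h_L$. The vector $\theta$ contains all weights and biases, and all of them are trained.

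Given inputs $x^{(1)},\dots,x^{(n)}$ and labels $Y\in\mathbb R^n$, let $g(\theta)\in\mathbb R^n$ be the vector of predictions. Write $R=Y-g(\theta)$ for the residual, $D$ for the Jacobian of $g(\theta)$, $K=DD^\top$ for the kernel, and $\mathcal L_n=\|R\|^2/(2n)$ for the loss. RD with regularization parameters $c_k$ is

$$\theta_{k+1}=\theta_k+D_k^\top(K_k+nc_kI)^{-1}R_k. \tag{1}$$

**Definition 2 (Initialization).** The initial input layer $(W_0,b_0)$ is given. Let $\xi(x)$ be its output and let $H\in\mathbb R^{n\times M}$ have rows $\xi(x^{(i)})^\top$. All other initial entries are independent centered Gaussians. Their variance is $\sigma^2$ in $b_l$, $\tau_l^2/N$ in $W_l$, and $\tau^2/N$ in $a$. We take $\tau_l=\tau$ for $l\ge3$, and consider two choices for the remaining gains:

- *uniform:* $\tau_1=\tau_2=\tau$;
- *tapered:* $\tau_1=N^{-1/6}$ and $\tau_2=N^{-1/4}$.

Tapering makes the initial input–output signal smaller still.

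### 3.2 The Update as a Regression with Intercept

Let $P=I-\mathbf 1\mathbf 1^\top/n$, and let a bar denote a sample mean. Split the Jacobian as $D=\mathbf 1\mu^\top+\tilde D$, where $\tilde D=PD$. The RD step is $\Delta=D^\top\gamma$, where $nc\,\gamma=R-D\Delta$. Put $w=\tilde D^\top\gamma$. Multiplying the equation for $\gamma$ by $\mathbf 1^\top$ and by $\tilde D^\top$ gives, for $c>0$,

$$\Delta=w+\frac{\bar R-\mu^\top w}{c+\|\mu\|^2}\,\mu,\qquad nc\,w=\tilde D^\top(R-\tilde D\Delta),\qquad \|w\|\le\frac{\|\tilde D\|\|R\|}{nc}. \tag{2}$$

A small $c$ therefore amplifies the centered gradient without making the step overshoot along $\mu$.

## 4 THE FIRST REGULARIZATION PARAMETER

We choose $c_0$ by a deterministic recursion that describes a typical neuron. Let $b\sim\mathcal N(0,\sigma^2)$ and $Z,U,V,X,Z'\sim\mathcal N(0,1)$ be independent. Set $q_0=s_{L+1}=0$, and for $1\le l\le L$ define

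$$
\begin{aligned}
&\mathsf z_l=b+\tau_l\sqrt{q_{l-1}}\,Z,\qquad q_l=\mathbb E\phi(\mathsf z_l)^2,\qquad p_l=\mathbb E\phi'(\mathsf z_l)^2,\\
&\mathsf h_l=\frac{\phi(\mathsf z_l)}{\sqrt{q_l}},\qquad \mathsf v_l=\frac{\phi'(\mathsf z_l)U}{\sqrt{p_l}},\qquad \mathsf d_l=\frac{\phi'(\mathsf z_l)V}{\sqrt{p_l}},\\
&\mathsf w_l=\frac{\phi''(\mathsf z_l)UV}{\sqrt{p_l}}+\tau_{l+1}\sqrt{s_{l+1}}\,\phi'(\mathsf z_l)X,\qquad s_l=\mathbb E\mathsf w_l^2 .
\end{aligned}\tag{3}
$$

Here $\mathsf v_l$ and $\mathsf d_l$ represent the forward and backward signals at initialization. The attenuation up to layer $l$ is $\Gamma_l=\prod_{j=1}^l\tau_j\sqrt{p_j}$, and the total attenuation is $\Gamma=\tau\Gamma_L$.

The next quantities describe the network after a step of strength $S>0$. For $2\le l\le L$, define the row vectors

$$
\begin{aligned}
\mathcal U_l&=\big(\mathsf d_l,\ \tau U,\ Z,\ \mathsf w_l/\sqrt{s_l},\ Z'\big),\\
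\mathcal V_l&=\big(\tfrac S\tau\mathsf v_l+\tau V,\ \ \mathsf v_l,\ \ \tau\mathsf h_l,\ \ S\sqrt{s_{l+1}q_l}\,\mathsf h_l+\tau X,\ \ \tau\mathsf k_l\big),
\end{aligned}
$$

together with

$$\mathsf z_l^\star=b+\mathcal U_lm_l,\qquad m_{l+1}=\mathbb E\big[\mathcal V_l^\top\phi(\mathsf z_l^\star)\big],\qquad T_l=\mathbb E\big[\mathcal V_l^\top\phi'(\mathsf z_l^\star)\,\mathcal U_l\big]. \tag{4}$$

The variable $\mathsf k_l$ is the component of $\phi(\mathsf z_l^\star)$ orthogonal to $\mathsf h_l$ in $L^2$, scaled to unit norm. The recursion starts from $m_2=(0,0,\tau_2\sqrt{q_1},Sq_1\sqrt{s_2},0)^\top$.

The $5\times5$ matrix $T_l$ carries signals across layer $l$ after the step. Let $T_\infty(S)$ be its value when $q_l,s_l,m_l$ are replaced by the fixed points of their recursions with gain $\tau$. Lemma 1 shows that its leading eigenvalue is

$$\frac{\kappa_0S^2}{\tau}+O(\sqrt\tau),\qquad \kappa_0=\frac{\mathbb E\phi(b)^2\;\mathbb E[\phi'(b)^2\phi''(b)^2]}{(\mathbb E\phi'(b)^2)^{3/2}}>0,$$

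when $\kappa_0S^2/\tau\in[\frac12,2]$. Fix a value $S_*$ in this range at which the eigenvalue equals one. It depends only on $\phi,\sigma,\tau$. We take

$$c_0=\frac{\Gamma\,\|H^\top PY\|}{nS}\qquad\text{for any fixed $S$ with }|S/S_*-1|\le 1/L. \tag{5}$$

## 5 CONVERGENCE ANALYSIS

**Assumption 1 (Data, Gain and Width).**

1. $\|x^{(i)}\|\le1$, and the labels are standardized: $\|PY\|^2=n$ and $|\bar Y|\le1$.
2. $HH^\top\succeq I$.
3. $\sigma>0$ and $0<\tau\le\bar\tau$, for a sufficiently small constant $\bar\tau=\bar\tau(\phi,\sigma)$.
4. $(2LM)^{C_0}\le N\le2^{L/2}$, for a sufficiently large constant $C_0=C_0(\phi,\sigma,\tau)$.

Condition 2 holds for a large enough random input layer. Suppose the inputs are distinct and $W_0,b_0$ have standard Gaussian entries. Then $\lambda=\lambda_{\min}(\mathbb EHH^\top/M)$ is positive by universal approximation (Hornik, 1991). For $M\ge2/\lambda$, the matrix Chernoff inequality (Tropp, 2012) bounds the probability that condition 2 fails by $n\exp(-M\lambda/(8nB^2))$.

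Each theorem below holds under Assumption 1 with probability at least $1-1/N$. The constant $C$ depends only on $\phi,\sigma,\tau$.

**Theorem 1 (One Step Restores the Gradient).** Use either initialization, and choose $c_0$ by (5). At $\theta_0$, the second largest eigenvalue of $K_0$ is at most $4^{-L}$, and $\|\partial g/\partial z_l\|\le16^{\,l-L}$. At $\theta_1$,

$$\lambda_{\min}(K_1)\ge\frac1C,\qquad \frac1C\le\Big\|\frac{\partial g}{\partial z_l}(x)\Big\|\le C\quad\text{for all }2\le l\le L,\ \|x\|\le1 .$$

**Theorem 2 (Depth-Independent Convergence).** Use the tapered initialization, and choose $c_0$ by (5). Let $c_1,c_2,\ldots\in[0,10]$ be arbitrary, possibly chosen adaptively. Then $\theta_k$ converges to an interpolating parameter $\theta_\infty$, and

$$\|R_k\|\le N^{(6-k)/13}\qquad(k\ge1).$$

In particular, $\mathcal L_n(\theta_{13})\le1/N$.

**Theorem 3 (Limiting Predictor).** In the setting of Theorem 2, let

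$$\hat g(x)=\bar Y+(\xi(x)-\bar\xi)^\top(PH)^+Y$$

be the minimum-norm regression on the features $\xi$ with a free intercept. Then

$$\sup_{\|x\|\le1}|g(x,\theta_\infty)-\hat g(x)|\le N^{-1/13}.$$

**Theorem 4 (Exponential Plateau).** Use either initialization. Run gradient descent on $\mathcal L_n$ with step sizes $0\le\alpha_k\le1.9\,n/\lambda_{\max}(K_k)$, or run RD with all $c_k\ge2^{-L}$. Then

$$\mathcal L_n(\theta_k)\ge\tfrac12-2^{-L}\qquad\text{for all }k\le2^L .$$

The proofs are in the Appendix.

The best constant predictor has loss $\frac12$, and $2n/\lambda_{\max}(K_k)$ is the stability limit of the linearized gradient iteration. The adaptive rule of Singh et al. (2026) typically confines $c_k$ to $[10^{-7},10]$. At large depth it therefore falls under Theorem 4. For the tapered initialization, replacing only its first value by (5) puts it under Theorem 2.

## 6 DISCUSSION AND FUTURE WORK

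A single ridge regression can move a very deep network from the ordered phase to unit gain. This is a large change: each deep weight matrix moves by order $\tau^{-1/2}$ in operator norm, while its initial norm is of order $\tau$. We do not claim that this first step lowers the loss, so a rule that accepts only descent steps might reject it.

The results have several limits.

- The gain must be small and the biases random. We do not cover $\tau=1$, or the bias-free networks in the experiments of Singh et al.
- Theorems 2 and 3 need the two tapered layers. Whether RD interpolates as quickly from the uniform initialization is open.
- The exponent $C_0$ is not optimized, the batches are full, and $c_0=e^{-\Theta(L)}$ is used in exact arithmetic.
- Theorem 4 does not cover Adam, stochastic gradients, or step sizes beyond the stability limit.
- By Theorem 3, the trained network predicts like a shallow model. We show that depth need not obstruct training, and leave open whether it can improve generalization here.

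## 7 APPENDIX

We fix notation, deduce the theorems from six lemmas, and then prove the lemmas. No lemma uses a theorem.

### 7.1 Conventions

Constants $C$ depend on $\phi,\sigma,\tau$. Constants in $O(\cdot)$ depend only on $\phi,\sigma$. We write $u\lesssim v$, or $u=O_*(v)$, when $\|u\|\le(2LM\log N)^Cv$. Note that $n\le M$. This notation is used with finitely many exponents $C$, so by the choice of $C_0$ every hidden factor is at most $N^{1/1000}$.

Vectors and parameter blocks carry the Euclidean norm, and linear maps carry the operator norm. We write

$$\hat u=u/\sqrt N,\qquad \|u\|_N=\|\hat u\|,\qquad \langle u,v\rangle=u^\top v/N.$$

Products of vectors are entrywise. A vector of gates inside a matrix product acts as a diagonal matrix.

We use three standard random estimates:

- A Gaussian matrix with at most $N$ rows and columns and entry variance $\tau^2/N$ has norm at most $3\tau$.
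- A conditionally centered Gaussian variable is $O_*$ of its standard deviation.
- An average of $N$ i.i.d. variables bounded by a fixed polynomial in Gaussians is within $O_*(N^{-1/2})$ of its mean, by truncation and Hoeffding's inequality.

Each fails with probability at most $N^{-4}$, and fewer than $N^3$ instances are used. We work on the intersection of these events. We take $\bar\tau\le1/(64B)$, so that $\Gamma\le16^{-L}\le N^{-8}$.

Put $\psi_l=\partial g/\partial h_l$ and $\pi_l=\partial g/\partial z_l=\phi'(z_l)\psi_l$. Then $\psi_{l-1}=W_l^\top\pi_l$ and $\nabla_{W_l}g=\pi_lh_{l-1}^\top$. Two passes through the same network, one of them primed, satisfy

$$\pi_l-\pi_l'=\big(\phi'(z_l)-\phi'(z_l')\big)\psi_l'+\phi'(z_l)W_{l+1}^\top(\pi_{l+1}-\pi_{l+1}'). \tag{6}$$

Here and below, terms containing $W_{L+1}$ are omitted.

The *background pass*, marked by $\circ$, is the pass through the initial network with $h_0$ replaced by $0$. Let $r=PY/\|H^\top PY\|$, so that $\|r\|\le1$ and $\mathbf 1^\top r=0$. Using the initial weights, define

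$$
\begin{aligned}
&v_0=\sqrt N H^\top r,&& u_l=W_lv_{l-1}/\tau_l,&& v_l=\phi'(z_l^\circ)u_l/\sqrt{p_l},\\
&\beta_L=\sqrt N a/\tau,&& \delta_l=\phi'(z_l^\circ)\beta_l/\sqrt{p_l},&& \beta_{l-1}=W_l^\top\delta_l/\tau_l,
\end{aligned}
$$

$$\zeta_l=\phi''(z_l^\circ)u_l\beta_l/\sqrt{p_l}+\phi'(z_l^\circ)W_{l+1}^\top\zeta_{l+1}.$$

Set $\theta^\star=\theta_0+S\,\Xi$, where the nonzero blocks of $\Xi$ are

$$\Xi_{W_l}=\tau_l^{-1}\hat\delta_l\hat v_{l-1}^\top+N^{-1}\zeta_l(h_{l-1}^\circ)^\top\quad(1\le l\le L),\qquad \Xi_a=\hat v_L/\tau. \tag{7}$$

Call $(W_0,b_0,W_1,b_1)$ the *front* parameters and the rest the *back* parameters. Let $\mathcal R(\Lambda)$ be the convex set of $\theta$ whose front part is within $\Lambda N^{-1/6}$ of that of $\theta^\star$, and whose back part is within $\Lambda N^{-1/4}$. Finally, put

$$\Omega=N^{-1/4}P+N^{-1/2}(I-P),\qquad A(\theta)=\Omega D(\theta).$$

### 7.2 Proofs of the Theorems

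**Proof of Theorem 1.** At $\theta_0$, both $B\|W_l\|$ and $B\|a\|$ are at most $1/16$, which gives the bound on $\pi_l$. Since $D_0-\tilde D_0$ has rank one, Lemma 3 gives $\lambda_2(K_0)\le\|\tilde D_0\|^2\le4^{-L}$.

Now work at $\theta_1$, which is $\theta^\star+O_*(N^{-1/4})$ by Lemma 3. We have $\|W_2(h_1(x)-h_1^\circ)\|\le N^{1/4}$. In the uniform case this holds because $\|W_1\|,\|W_2\|\le C$. In the tapered case it is shown in (17).

Lemma 5 therefore gives $\|\partial z_k/\partial z_l\|\le C$ for $2\le l\le k\le L$, and $\pi_2=\pi_2^\star+O_*(N^{-1/4})$. By (15), $\|\pi_2^\star\|\ge1/C$. The identities $\pi_2=(\partial z_l/\partial z_2)^\top\pi_l$ and $\pi_l=(\partial z_L/\partial z_l)^\top\pi_L$, with $\|\pi_L\|\le C$, give the two-sided bound.

Next we show $\|\pi_1(x)\|\ge1/C$. In the tapered case this follows from (18). In the uniform case, Lemma 2 and (7) give

$$\phi'(z_1(x))\hat u_1=\sqrt{p_1}\,\hat v_1+O_*(N^{-1/2}),\qquad W_2\hat v_1=N^{-1/2}\,\mathcal U_2\big(\tfrac S\tau e_1+e_2\big)+O_*(N^{-1/4}).$$

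Since $S/\tau\ge1$, (15) yields $\hat u_1^\top\pi_1(x)\ge1/C$.

The current feature matrix is $H'=H+O_*(N^{-1/4})$, so $H'H'^\top\succeq I/2$. The contribution of $W_1$ to $K_1$ is the entrywise product of $H'H'^\top$ with the Gram matrix of the vectors $\pi_1(x^{(i)})$. By the Schur product theorem it dominates $\frac12\operatorname{diag}(\|\pi_1(x^{(i)})\|^2)$. ∎

**Proof of Theorem 2.** Put $\tilde R_k=\Omega R_k$ and $A_k=A(\theta_k)$. The step (1) equals

$$\Delta_k=A_k^\top(A_kA_k^\top+nc_k\Omega^2)^{-1}\tilde R_k, \tag{8}$$

and $\|nc_k\Omega^2\|\lesssim N^{-1/2}$ for $k\ge1$.

Suppose $k\ge1$ and $\theta_k\in\mathcal R(\Lambda)$ with $\Lambda\le N^{1/100}$. Lemma 6 gives $\sigma_{\min}(A_k)\ge1/C$. Hence

$$\|\Delta_k\|\le C_1\|\tilde R_k\|,\qquad \|\tilde R_k-A_k\Delta_k\|\lesssim N^{-1/2}\|\tilde R_k\|,$$

with $C_1$ independent of $\Lambda$. If also $\theta_{k+1}\in\mathcal R(\Lambda)$, integrating $A$ along the step and using Lemma 6 gives

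$$\|\tilde R_{k+1}\|\lesssim\Lambda^2N^{-1/12}\|\tilde R_k\|. \tag{9}$$

By Lemma 3, $\theta_1\in\mathcal R(\Lambda_1)$ with $\Lambda_1\lesssim1$. Lemma 6 then gives

$$\|P\tilde R_1\|\lesssim N^{-1/6},\qquad\|(I-P)\tilde R_1\|\lesssim N^{-1/4},\qquad \Delta_1=(A^\star)^+\tilde R_1+O_*(N^{-1/4}).$$

The back part of $(A^\star)^+\tilde R_1$ depends only on $(I-P)\tilde R_1$. So $\Delta_1$ has front part $O_*(N^{-1/6})$ and back part $O_*(N^{-1/4})$. Together with (9), this yields $\Lambda_2\lesssim1$ such that

$$\theta_2\in\mathcal R(\Lambda_2),\qquad \|\tilde R_2\|\le\Lambda_2N^{-1/4}.$$

Take $\Lambda=(1+2C_1)\Lambda_2$. The factor in (9) is then at most $N^{-1/13}\le\frac12$. By induction, the steps from $\theta_2$ onward have total length at most $2C_1\Lambda_2N^{-1/4}$. So all iterates stay in $\mathcal R(\Lambda)$ and converge. Finally,

$$\|R_k\|\le\sqrt N\|\tilde R_k\|\le N^{1/2}N^{-2/13}N^{-(k-1)/13}\le N^{(6-k)/13}.\qquad∎$$

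**Proof of Theorem 3.** Work at $\theta_\infty\in\mathcal R(\Lambda)$, where $\Lambda\lesssim1$, and use the notation of the proof of Lemma 6.

*The network is almost affine in $\xi$.* By (16), $z_1(x)-z_1^\circ=\alpha\hat\delta_1+\varepsilon$ with $|\alpha|\lesssim N^{1/6}$ and $\|\varepsilon\|\lesssim N^{-1/6}$. Taylor's formula gives

$$h_1(x)-h_1^\circ=\phi'(z_1^\circ)(z_1(x)-z_1^\circ)+\tfrac12\alpha^2\phi''(z_1^\circ)\hat\delta_1^2+\varepsilon',$$

where

$$\|\varepsilon'\|_1\lesssim|\alpha|\|\varepsilon\|+\|\varepsilon\|^2+|\alpha|^3N^{-1/2}\lesssim1.$$

Lemma 2 gives $\|\hat v_1\|_\infty\lesssim N^{-1/2}$ and $\langle v_1,\phi''(z_1^\circ)\delta_1^2\rangle\lesssim N^{-1/2}$. So the last two terms of the expansion have inner product $O_*(N^{-1/2})$ with $\hat v_1$.

Use the secant gates between inputs $x$ and $x'$. Lemma 5 gives

$$g(x)-g(x')=\big(\pi_2^\star+O_*(N^{-1/4})\big)^\top\big(z_2(x)-z_2(x')\big).$$

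Substituting (17) and the expansion above, we obtain

$$g(x)-g(x')=(\pi_1^\star)^\top(z_1(x)-z_1(x'))+O_*(N^{-1/12}).$$

Let $\nu=W_1^\top\pi_1^\star$. Since $\hat\delta_1^\top\pi_1^\star\lesssim N^{-1/4}$, we have $\|\nu\|\lesssim N^{1/12}$. Also $h_0(x)=\xi(x)+O_*(N^{-1/6})$. Therefore

$$g(x)-g(x')=\nu^\top(\xi(x)-\xi(x'))+O_*(N^{-1/12}). \tag{10}$$

*The slope almost lies in the row space of $PH$.* Let $\Pi^\perp$ project onto the orthogonal complement of that space. There are three contributions to $\Pi^\perp\nu$.

- The initial matrix $W_1\Pi^\perp$ is independent of $\phi'(z_1^\circ)v_1$, because $\Pi^\perp v_0=0$. It contributes $O_*(N^{-1/4})$.
- We have $\Xi_{W_1}\Pi^\perp=0$. By Lemma 3, the first step contributes $O_*(N^{-1/4})$.
- The $W_1$ block of each row of $A^\star$ is annihilated by $\Pi^\perp$. By (8) and Lemma 6, the later steps contribute $O_*(N^{1/4}N^{-1/6}\sum_{k\ge1}\|\tilde R_k\|)=O_*(N^{-1/12})$.

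Interpolation and (10) give $PH\nu=PY+O_*(N^{-1/12})$. The nonzero singular values of $PH$ are at least one, so $\nu=(PH)^+Y+O_*(N^{-1/12})$. Averaging (10) over the training inputs $x'$ finishes the proof. ∎

**Proof of Theorem 4.** Let $\mathcal B$ be the ball of radius $N^{-1/4}$ around $\theta_0$. In $\mathcal B$ we have $B\|W_l\|\le1/16$ for $l\ge1$, and $\|a\|\le1$. Hence $\|z_l(x)-z_l(x')\|\lesssim16^{-l}$ and $\|\psi_l\|\le16^{l-L}$. By (6), $\|\pi_l(x)-\pi_l(x')\|\lesssim16^{-L}$. It follows that

$$\|Pg(\theta)\|+\|\tilde D\|\lesssim\sqrt N\,16^{-L},\qquad\|R\|\lesssim\sqrt N\qquad\text{in }\mathcal B. \tag{11}$$

The same contraction gives $\|z_l(x)-z_l^\circ\|_N\lesssim N^{-1/4}$ in $\mathcal B$. Lemma 2 gives $\|\psi_l^\circ\|_\infty\lesssim N^{-1/2}$, so the backward recursion gives $\|\pi_l-\pi_l^\circ\|\lesssim N^{-1/4}$. Thus $\mu$ varies by $O_*(N^{1/4})$ over $\mathcal B$. Also $\sqrt N/C\le\|\mu\|\lesssim\sqrt N$, where the lower bound comes from the block of $a$.

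By (2) and (11), a step of either algorithm from a point of $\mathcal B$ has the form

$$\Delta_k=\eta_k\bar R_k\frac{\mu_k}{\|\mu_k\|^2}+w_k,\qquad0\le\eta_k\le1.9,\qquad\|w_k\|\lesssim N8^{-L}.$$

For RD, $\eta_k=\|\mu_k\|^2/(c_k+\|\mu_k\|^2)$. For gradient descent, $\eta_k=\alpha_k\|\mu_k\|^2\le\alpha_k\lambda_{\max}(K_k)/n$. If the step stays in $\mathcal B$, then

$$|\bar R_{k+1}|\le\Big(|1-\eta_k|+\frac{\eta_k}{100}\Big)|\bar R_k|+2\|\mu_k\|\|w_k\|\le\Big(1-\frac{\eta_k}{25}\Big)|\bar R_k|+2\|\mu_k\|\|w_k\|.$$

Suppose the first $k\le2^L$ steps stay in $\mathcal B$. Then $\sum_{j\le k}\|w_j\|\lesssim N^{-3}$. Also $|\bar R_0|\lesssim1$, because $a$ is independent of $h_L$. Summing the last display gives

$$|\bar R_k|+\sum_{j<k}\eta_j|\bar R_j|\lesssim1.$$

So the first $k+1$ steps have total length $O_*(N^{-1/2})$ and stay in $\mathcal B$. By induction, $\theta_k\in\mathcal B$ for all $k\le2^L$. There, $\|R\|\ge\sqrt n-\|Pg(\theta)\|$, and (11) gives the claim. ∎

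### 7.3 Lemmas

**Lemma 1 (Transfer Matrices).** The value $S_*$ exists. For $S$ as in (5), the normalizing denominators in (3) and (4) are at least $1/C$, and

$$\|T_k\cdots T_l\|\le C\quad(2\le l\le k\le L),\qquad e_1^\top T_L\cdots T_2\,\alpha\ge\alpha_1/C\quad(\alpha\in\mathcal C),$$

where $\mathcal C=\{\alpha\in\mathbb R^5:\|\alpha\|\le2\alpha_1\}$.

*Proof.* If $\phi'\phi''$ vanished identically, $\phi$ would be affine and hence constant. So $\kappa_0>0$. Likewise $q_l,p_l,s_l$ are bounded above and away from zero for $1\le l\le L$ and small $\tau$. Put $q=q_1$ and $p=p_1$. Let $t=\kappa_0S^2/\tau\in[\frac12,2]$, so that $S=O(\sqrt\tau)$.

*Parity.* Consider the sign change $(U,V)\mapsto(-U,-V)$. By induction on $l$, the first two entries of $m_l$ vanish, $\mathsf z_l^\star$ is even, the first two entries of $\mathcal U_l$ and $\mathcal V_l$ are odd, and their last three entries are even.

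*Expansion.* The last three entries of $\mathcal V_l$ are $O(\sqrt\tau)$ in $L^2$, so $m_l=O(\sqrt\tau)$. Inserting this in (4) shows that the third and fifth entries of $m_l$ are $O(\tau)$, and that the fourth is $Sq\sqrt{s_l}+O(\tau)$. Hence, in each fixed $L^j$ norm,

$$\mathsf z_l^\star=b+\frac{Sq}{\sqrt p}\phi''(b)UV+O(\tau).$$

The component of $\phi(\mathsf z_l^\star)$ orthogonal to $\mathsf h_l$ is therefore $Sq\,\phi'(b)\phi''(b)UV/\sqrt p+O(\tau)$, whose norm is of order $\sqrt\tau$. Expanding $\phi'(\mathsf z_l^\star)$ in the same way gives

$$\mathbb E[\mathsf v_l\,\phi'(\mathsf z_l^\star)\,\mathsf d_l]=\kappa_0S+O(\tau).$$

By parity, the second row of $T_l$ is $(\kappa_0S+O(\tau),\,O(\tau),\,0,0,0)$. The first row is $S/\tau$ times the second, plus $O(\tau)$. The other rows are $O(\sqrt\tau)$. Thus

$$T_l=t\,e_1e_1^\top+O(\sqrt\tau). \tag{12}$$

*Dependence on the layer.* The map $\sqrt{q_{l-1}}\mapsto\sqrt{q_l}$ is $O(\tau)$-Lipschitz. For $l\ge2$,

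$$s_l=\mathbb E\phi''(\mathsf z_l)^2/p_l+\tau^2p_ls_{l+1}.$$

The map $m_l\mapsto m_{l+1}$, on vectors whose first two entries vanish, is $O(\sqrt\tau)$-Lipschitz. For the fifth entry, note that it equals $\tau$ times the $L^2$ distance from $\phi(\mathsf z_l^\star)$ to the span of $\mathsf h_l$.

So all three recursions contract by a factor at most $1/4$, and they are Lipschitz in their other parameters. Their fixed points exist, and (12) holds for $T_\infty$ as well. Since the denominators are bounded below, $T_\infty$ is Lipschitz in $S$, and

$$\|T_l-T_\infty(S)\|\le C(2^{-l}+2^{l-L}).$$

By (12), $T_\infty(S)$ has a simple real eigenvalue $t+O(\sqrt\tau)$, continuous in $S$. Its other eigenvalues are $O(\sqrt\tau)$. The intermediate value theorem gives $S_*$, with $\kappa_0S_*^2/\tau=1+O(\sqrt\tau)$. The matrix $T_*=T_\infty(S_*)$ has bounded powers and a left fixed vector $\ell=e_1+O(\sqrt\tau)$.

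*Products.* For $S$ as in (5), $\sum_l\|T_l-T_*\|\le C$. Expanding a product around powers of $T_*$ bounds it by $C\exp(C\sum_l\|T_l-T_*\|)\le C$.

By (12), each $T_l$ preserves $\mathcal C$ and multiplies the first coordinate of its elements by at least $1/4$. On $\mathcal C$ we have $\alpha_1/2\le\ell^\top\alpha\le2\alpha_1$. Hence

$$\ell^\top T_l\alpha\ge\max\{\tfrac1{16},\,1-C\|T_l-T_*\|\}\,\ell^\top\alpha\ge e^{-3C\|T_l-T_*\|}\,\ell^\top\alpha .$$

Multiplying these inequalities proves the lower bound. ∎

**Lemma 2 (Gaussian Normal Form).** On an extension of the probability space there are independent standard Gaussian vectors $Z_l,U_l,V_l,X_l,Z_l'\in\mathbb R^N$, independent of the biases, with the following properties. Evaluate the variables of Section 4 coordinatewise on these vectors and the initial $b_l$, so that $\mathcal U_l$ and $\mathcal V_l$ become $N\times5$ matrices.

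(a) The vectors $z_l^\circ-\mathsf z_l$, $u_l-U_l$, $\beta_l-V_l$ and $\zeta_l-\mathsf w_l$ are $O_*(1)$ for $1\le l\le L$. Also $\beta_0=O_*(1)$.

(b) Let $J_{l,j}=\partial h_l/\partial h_j$ at the background pass. For any given vector $y$ determined by layers $0,\dots,j$, we have $\|J_{l,j}y\|\le C\|y\|\Gamma_l/\Gamma_j$ with high probability.

(c) For $l\ge3$, the block $W_l$ of $\theta^\star$ is within $O_*(N^{-1/2})$ in operator norm of

$$W_l^\star=N^{-1}\mathcal U_l\mathcal V_{l-1}^\top+E_l,\qquad E_l=Q_l\check W_lQ_l'.$$

Here $Q_l,Q_l'$ are contractions measurable with respect to the $\sigma$-field $\mathcal F$ generated by the biases, the Gaussian vectors above, and $z_l^\circ,u_l,\beta_l,\zeta_l$ for $l\ge1$. The $\check W_l$ have the law of $W_l$ and are independent of each other and of $\mathcal F$. Moreover, $E_l\phi(\mathsf z_{l-1}^\star)=O_*(1)$.

*Proof.* We use Gaussian conditioning in the following form. Let $W$ have i.i.d. centered Gaussian entries, and let $\Pi$ be an orthogonal projector determined by variables independent of $W$. With a fresh copy $W'$, the matrix $\tilde W=W(I-\Pi)+W'\Pi$ has the law of $W$. It is independent of those variables and of $W\Pi$. The same holds for projections on the left.

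*Forward pass.* Orthonormalize $h_{l-1}^\circ,v_{l-1}$ for $\langle\cdot,\cdot\rangle$, obtaining $h',v'$. Let $\Pi_{l-1}$ project onto their span. Set $Z_l=W_lh'/\tau_l$ and $U_l=W_lv'/\tau_l$. For $l=1$, take $v'=v_0$ and a fresh $Z_1$.

Then $z_l^\circ=b_l+\tau_l\|h_{l-1}^\circ\|_NZ_l$. The error $|\|h_l^\circ\|_N-\sqrt{q_l}|$ is at most half its predecessor plus $O_*(N^{-1/2})$. Hence $z_l^\circ-\mathsf z_l=O_*(1)$.

For (b), put $y_l=(\Gamma_j/\Gamma_l)J_{l,j}y$ and $\omega_l=\langle y_l,h_l^\circ\rangle/\|h_l^\circ\|_N$, with $\omega_0=0$. Then

$$W_ly_{l-1}/\tau_l=\omega_{l-1}Z_l+\big(\|y_{l-1}\|_N^2-\omega_{l-1}^2\big)^{1/2}\,\tilde U,$$

where $\tilde U$ is standard Gaussian and independent of $Z_l,b_l$. Since $\mathbb E[\phi(\mathsf z_l)\phi'(\mathsf z_l)Z]=O(\tau)$, there is $\epsilon\lesssim N^{-1/2}$ such that

$$|\omega_l|\le\tfrac12|\omega_{l-1}|+\epsilon\|y_{l-1}\|_N,\qquad\big|\|y_l\|_N-\|y_{l-1}\|_N\big|\le\epsilon\|y_{l-1}\|_N+C|\omega_{l-1}|.$$

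Summing over $l$ proves (b), because $L\epsilon$ is small. For $y=v_0$, the same inequalities give $\omega_l\lesssim N^{-1/2}$ and $\|v_l\|_N=1+O_*(N^{-1/2})$. Hence $u_l-U_l=O_*(1)$.

*Backward pass.* For $l\ge2$, write $W_l=W_l\Pi_{l-1}+\tilde W_l(I-\Pi_{l-1})$, where the $\tilde W_l$ are independent of the forward pass. Set $V_L=\beta_L$ and take a fresh $X_L$. Going down in $l$, orthonormalize $\delta_l,\zeta_l$ to $\delta',\zeta'$. These are independent of $\tilde W_l$. Set

$$V_{l-1}=\tilde W_l^\top\delta'/\tau_l,\qquad X_{l-1}=\tilde W_l^\top\zeta'/\tau_l.$$

Then

$$\beta_{l-1}=\|\delta_l\|_N(I-\Pi_{l-1})V_{l-1}+\Pi_{l-1}\beta_{l-1},$$

and $\Pi_{l-1}V_{l-1}$ and $\Pi_{l-1}X_{l-1}$ are $O_*(1)$.

Two overlaps determine $\Pi_l\beta_l$. The first, $\langle\beta_l,v_l\rangle$, does not depend on $l$, and it is $O_*(N^{-1/2})$ at $l=L$. The second is $\omega_l'=\langle\beta_l,h_l^\circ\rangle/\|h_l^\circ\|_N$. As long as $\|\beta_l\|_N\le2$, the preceding display gives

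$$\omega_{l-1}'=\langle\delta_l,Z_l\rangle=O(\tau)\,\omega_l'+O_*(N^{-1/2}),$$

$$\|\delta_l\|_N=\|\delta_{l+1}\|_N+O(|\omega_l'|)+O_*(N^{-1/2}),$$

with $\|\delta_{L+1}\|_N$ read as one. Downward induction gives $\omega_l'\lesssim N^{-1/2}$ and $\|\delta_l\|_N=1+O_*(N^{-1/2})$. So $\beta_l-V_l=O_*(1)$.

In particular $\delta_1=\mathsf d_1+O_*(1)$. Since $\mathsf d_1$ is independent of $W_1$, which has only $M$ columns, we get $\beta_0=O_*(1)$.

Let $\varepsilon_l=\|\zeta_l-\mathsf w_l\|_N$. The variable $\mathsf w_l$ is uncorrelated with $Z$, $U$ and $\mathsf d_l$. So the overlaps of $\zeta_l$ with $Z_l,U_l,\delta_l$ are $O(\varepsilon_l)+O_*(N^{-1/2})$. These overlaps determine $\Pi_{l-1}W_l^\top\zeta_l$ and the coefficient of $V_{l-1}$ in $\tilde W_l^\top\zeta_l$. Hence

$$\|W_l^\top\zeta_l-\tau_l\sqrt{s_l}X_{l-1}\|_N\le O(\tau)\varepsilon_l+O_*(N^{-1/2}).$$

It follows that $\varepsilon_{l-1}\le\frac12\varepsilon_l+O_*(N^{-1/2})$. Since $\varepsilon_L\lesssim N^{-1/2}$, this completes (a).

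*Decomposition.* Let $Q_l$ project onto the orthogonal complement of $\delta_l,\zeta_l$. Conditioning on the left and using (a), we obtain for $l\ge3$

$$W_l=\frac\tau N\Big(Z_l\mathsf h_{l-1}^\top+U_l\mathsf v_{l-1}^\top+\mathsf d_lV_{l-1}^\top+\frac{\mathsf w_l}{\sqrt{s_l}}X_{l-1}^\top\Big)+Q_l\dot W_l(I-\Pi_{l-1})+O_*(N^{-1/2}).$$

The $\dot W_l$ are independent Gaussian matrices, independent of all the vectors constructed so far in layers $1,\dots,L$.

Take fresh $Z_1',Z_2'$. For $l=3,4,\dots$ in turn, set $Z_l'=\dot W_l\mathsf k_{l-1}/(\tau\|\mathsf k_{l-1}\|_N)$ and condition once more. Let $\Pi'$ project onto $\mathsf k_{l-1}$, and put $Q_l'=(I-\Pi')(I-\Pi_{l-1})$. The variable $\mathsf k$ is uncorrelated with $\mathsf h$ and $\mathsf v$, and $Z_l'$ is independent of $Q_l$. Therefore

$$Q_l\dot W_l(I-\Pi_{l-1})=\frac\tau NZ_l'\mathsf k_{l-1}^\top+Q_l\check W_lQ_l'+O_*(N^{-1/2}).$$

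Adding $S\,\Xi_{W_l}$ gives the formula in (c). Finally, $\phi(\mathsf z_{l-1}^\star)$ is a bounded linear combination of $\mathsf h_{l-1}$ and $\mathsf k_{l-1}$, and $Q_l'$ maps both to $O_*(1)$. ∎

**Lemma 3 (The First Step).** We have $\|\tilde D_0\|\lesssim\Gamma N^{1/4}$ and $\theta_1=\theta^\star+O_*(N^{-1/4})$. The $W_1$ block of $\theta_1-\theta^\star$ is $O_*(N^{-1/2})$.

*Proof.* For a training input, let $\Delta z_l,\Delta h_l,\Delta\pi_l$ be the differences from the background pass.

*Forward differences.* Given the earlier layers, $\Delta z_l=W_l\Delta h_{l-1}$ is Gaussian. So $\|\Delta z_l\|_\infty\lesssim\tau_lN^{-1/2}\|\Delta h_{l-1}\|$. Taylor's formula gives

$$\Delta h_l=J_{l,0}\,\xi+\sum_{j\le l}J_{l,j}\varsigma_j,\qquad\|\varsigma_j\|\le B\|\Delta z_j\|_\infty\|\Delta z_j\|,$$

where $\varsigma_j$ is determined by layers $0,\dots,j$. Lemma 2(b) and induction give $\|\Delta h_l\|\le C\sqrt M\,\Gamma_l$ and $\Delta h_l=J_{l,0}\xi+O_*(\Gamma_lN^{-1/2})$. Summing over the training inputs with weights $r_i$,

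$$\sum_ir_i\Delta h_l=\Gamma_l\big(\hat v_l+O_*(N^{-1/2})\big),\qquad\Big\|\sum_ir_i\Delta z_l-\tau_l\Gamma_{l-1}\hat u_l\Big\|_\infty\lesssim\frac{\Gamma_l}N. \tag{13}$$

The second estimate holds because its error is $W_l$ applied to the preceding error, which is independent of $W_l$.

*Backward differences.* By definition,

$$\psi_l^\circ=\frac{\Gamma}{\Gamma_l}\hat\beta_l,\qquad \pi_l^\circ=\frac{\Gamma}{\tau_l\Gamma_{l-1}}\hat\delta_l.$$

Apply (6) with the background as the primed pass. The first term is $O_*(\Gamma N^{-1/2})$ and the recursion contracts, so $\Delta\pi_l=O_*(\Gamma N^{-1/2})$. Consequently

$$\Delta\pi_l=\phi''(z_l^\circ)\Delta z_l\,\psi_l^\circ+\phi'(z_l^\circ)W_{l+1}^\top\Delta\pi_{l+1}+O_*(\Gamma/N).$$

With (13), this gives $\sum_ir_i\Delta\pi_l=\Gamma\zeta_l/N+O_*(\Gamma/N)$.

*The centered Jacobian.* We have

$$\nabla_{W_l}g-\pi_l^\circ(h_{l-1}^\circ)^\top=\pi_l^\circ\Delta h_{l-1}^\top+\Delta\pi_l(h_{l-1}^\circ)^\top+\Delta\pi_l\Delta h_{l-1}^\top .$$

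The corresponding differences for $b_l$ and $a$ are $\Delta\pi_l$ and $\Delta h_L$. The gradient in the input layer is $O_*(\Gamma N^{-1/2})$, since $\psi_0=\Gamma\hat\beta_0+W_1^\top\Delta\pi_1$. Using $\mathbf 1^\top r=0$ and $\tau_l\ge N^{-1/4}$, we get

$$\|\tilde D_0\|\lesssim\Gamma N^{1/4},\qquad\tilde D_0^\top r=\Gamma\big(\Xi+O_*(N^{-1/4})\big). \tag{14}$$

In the $W_1$ block the error term is $O_*(N^{-1/2})$, because $\sum_ir_i\Delta h_0=\hat v_0$ exactly.

*The step.* We have $nc_0\ge\Gamma$, $\|R_0\|\lesssim1$, $\|Pg(\theta_0)\|\lesssim\Gamma$ and $\|\mu\|\ge\sqrt N/C$. So (2) first gives $\|w\|+\|\Delta\|\lesssim N^{1/4}$, and then

$$w=\frac S\Gamma\tilde D_0^\top r+O_*(\Gamma N^{3/4})=S\,\Xi+O_*(N^{-1/4}).$$

Up to $O_*(\Gamma N^{1/4})$, the blocks of $\mu$ for $W_l$ and $a$ are $\pi_l^\circ(h_{l-1}^\circ)^\top$ and $h_L^\circ$. The overlaps $\langle v_l,h_l^\circ\rangle$ and $\langle\delta_l,\zeta_l\rangle$ are $O_*(N^{-1/2})$, so $|\mu^\top\Xi|\lesssim N^{1/4}$. The multiple of $\mu$ in (2) is therefore $O_*(N^{-1/4})$. Its $W_1$ block is $O_*(\Gamma)$, because $h_0^\circ=0$. ∎

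**Lemma 4 (Reference Network).** For $2\le l\le k\le L$, let $G_l^\star=\phi'(\mathsf z_l^\star)$ and

$$f_{k,l}=W_k^\star G_{k-1}^\star\cdots W_{l+1}^\star G_l^\star\,\mathsf d_l.$$

Define backward vectors down to layer 2 by $\psi_L^\star=\mathcal V_Le_1/\sqrt N$, $\pi_l^\star=G_l^\star\psi_l^\star$ and $\psi_{l-1}^\star=(W_l^\star)^\top\pi_l^\star$. Then

$$\|f_{k,l}\|_N\le C,\qquad\|f_{k,l}\|_\infty\lesssim1,\qquad\|\psi_l^\star\|_\infty\lesssim N^{-1/2},$$

$$N^{-1/2}(\mathcal U_2\alpha)^\top\pi_2^\star\ge\alpha_1/C\qquad(\alpha\in\mathcal C). \tag{15}$$

For $l\ge3$, also $b_l+W_l^\star\phi(\mathsf z_{l-1}^\star)=\mathsf z_l^\star+O_*(1)$.

*Proof.* The last claim follows from Lemma 2(c) and the definition of $m_l$.

Fix $l$, and write $f_k=f_{k,l}=\mathcal U_k\alpha^{(k)}+y_k$. Here $\alpha^{(l)}=e_1$, $y_l=0$, and

$$\alpha^{(k+1)}=N^{-1}\mathcal V_k^\top G_k^\star f_k,\qquad y_{k+1}=E_{k+1}G_k^\star f_k.$$

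Given $\mathcal F$ and $\check W_3,\dots,\check W_k$, the vector $y_{k+1}$ is centered Gaussian with covariance at most $\tau^2B^2\|f_k\|_N^2I$. Hence

$$\|y_{k+1}\|_N\le\tfrac12\|f_k\|_N,\qquad\|y_{k+1}\|_\infty\lesssim\|f_k\|_N,$$

$$N^{-1}\mathcal V_{k+1}^\top G_{k+1}^\star y_{k+1}=O_*(N^{-1/2}\|f_k\|_N).$$

Let $\alpha_{\max}=\max_k\|\alpha^{(k)}\|$. The first estimate gives $\max_k\|f_k\|_N\le C\alpha_{\max}$. The third gives

$$\alpha^{(k+1)}=T_k\alpha^{(k)}+O_*(N^{-1/2}\alpha_{\max}).$$

By Lemma 1, $\alpha_{\max}\le C+O_*(N^{-1/2})\alpha_{\max}$, so $\alpha_{\max}\le C$. Both bounds on $f_k$ follow.

For the backward vectors, write $\sqrt N\psi_k^\star=\mathcal V_k\tilde\alpha^{(k)}+\tilde y_k$. Here $\tilde\alpha^{(L)}=e_1$, $\tilde y_L=0$, and

$$\tilde\alpha^{(k-1)}=N^{-1/2}\mathcal U_k^\top\pi_k^\star,\qquad \tilde y_{k-1}=\sqrt NE_k^\top\pi_k^\star.$$

Reveal the $\check W_k$ in decreasing order. The same argument, with $T_k^\top$ in place of $T_k$, gives the bound on $\psi_k^\star$ and

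$$N^{-1/2}\mathcal U_2^\top\pi_2^\star=(T_L\cdots T_2)^\top e_1+O_*(N^{-1/2}).$$

Lemma 1 now gives (15). ∎

**Lemma 5 (Stability).** Let $N^{-1/4}\le\rho\le N^{-1/6}$, and let the back part of $\theta$ be within $\rho$ of that of $\theta^\star$.

(a) Let $G_2,\dots,G_L$ be any gates with $\|G_l\|_\infty\le B$ and $\|G_l-G_l^\star\|_N\le\rho$. Put $\Theta_{k,l}=W_kG_{k-1}\cdots W_{l+1}G_l$, and define $\psi_L=a$ and $\psi_{l-1}=W_l^\top G_l\psi_l$. Then for $2\le l\le k\le L$,

$$\|\Theta_{k,l}\|\le C,\qquad\|\Theta_{k,l}\mathsf d_l-f_{k,l}\|_N\lesssim\rho,\qquad\|\psi_l-\psi_l^\star\|\lesssim\rho.$$

(b) If $\rho\le N^{-1/5}$ and $\|W_2(h_1(x)-h_1^\circ)\|\le N^{1/4}$, then $\|z_l(x)-\mathsf z_l^\star\|_N\lesssim\rho$ for $2\le l\le L$.

*Proof.* (a) For $j\ge3$, write $W_j=\frac S{\tau N}\mathsf d_j\mathsf v_{j-1}^\top+F_j$. By (7), $\|F_j\|=O(\sqrt\tau)$, so $\|F_jG_{j-1}\|\le\frac12$. Let $\Theta^F$ denote the products formed with $F_j$ in place of $W_j$. Expanding at the first spike gives

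$$\Theta_{k,l}=\Theta^F_{k,l}+\frac S{\tau N}\sum_{j=l+1}^k\Theta_{k,j}\mathsf d_j\,\mathsf v_{j-1}^\top G_{j-1}\Theta^F_{j-1,l}.$$

Thus $\vartheta=\max\|\Theta_{k,l}\|$ satisfies $\vartheta\le1+C\max\|\Theta_{k,j}\mathsf d_j\|_N$. On the other hand,

$$\Theta_{k,l}\mathsf d_l-f_{k,l}=\sum_{j=l+1}^k\Theta_{k,j}\big(W_jG_{j-1}-W_j^\star G_{j-1}^\star\big)f_{j-1,l}.$$

Since $\|f_{j-1,l}\|_\infty\lesssim1$, this is $O_*(\rho\vartheta)$ in the norm $\|\cdot\|_N$. So $\vartheta\le C+O_*(\rho)\vartheta$, which gives the first two claims. For the third, use

$$\psi_{l-1}-\psi_{l-1}^\star=W_l^\top G_l(\psi_l-\psi_l^\star)+\big(W_l^\top G_l-(W_l^\star)^\top G_l^\star\big)\psi_l^\star.$$

The last term is $O_*(\rho)$ by Lemma 4, and so is $a-\psi_L^\star$. The products that propagate these errors are bounded by the first claim.

(b) At $\theta^\star$,

$$b_2+W_2h_1^\circ=z_2^\circ+S\|h_1^\circ\|_N^2\,\zeta_2+\frac S{\tau_2}(\hat v_1^\top h_1^\circ)\hat\delta_2=\mathsf z_2^\star+O_*(N^{1/4}).$$

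The hypotheses therefore give the claim for $l=2$.

Let $G_l$ be the secant gate between $z_l$ and $\mathsf z_l^\star$, that is, the average of $\phi'$ along the segment joining them. Lemma 4 gives

$$z_{l+1}-\mathsf z_{l+1}^\star=W_{l+1}G_l(z_l-\mathsf z_l^\star)+O_*(\rho\sqrt N).$$

Suppose the errors through layer $l$ are at most $N^{-1/6}/B$ in $\|\cdot\|_N$. Apply (a) with radius $N^{-1/6}$, using the reference gates after layer $l$. All propagators in the last display are bounded by $C$. So the error at layer $l+1$ is $O_*(\rho)$ in $\|\cdot\|_N$, uniformly in $l$. This is below $N^{-1/6}/B$, which closes the induction. ∎

**Lemma 6 (Jacobian after the First Step).** Use the tapered initialization. There are a vector $\pi_1^\star\in\mathbb R^N$ and a parameter vector $\mu^\star$, supported on the back parameters, such that

$$N^{1/4}/C\le\|\pi_1^\star\|\lesssim N^{1/4},\qquad \sqrt N/C\le\|\mu^\star\|\lesssim\sqrt N,$$

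and the following holds. Define

$$A^\star\Delta=N^{-1/4}PH\,\Delta_{W_1}^\top\pi_1^\star+N^{-1/2}\mathbf 1\,(\mu^\star)^\top\Delta .$$

Then $\sigma_{\min}(A^\star)\ge1/C$ and $\|A^\star\|\lesssim1$. For $1\le\Lambda\le N^{1/100}$ and $\theta\in\mathcal R(\Lambda)$,

$$\|A(\theta)-A^\star\|\lesssim\Lambda^2N^{-1/12},\qquad\|Pg(\theta)\|\lesssim\Lambda N^{1/12},\qquad\|g(\theta)\|\lesssim\Lambda N^{1/4}.$$

The $W_1$ block of $A(\theta)-A^\star$ is $O_*(\Lambda N^{-1/6})$.

*Proof.* The estimates below are uniform over inputs $x,x'$ in the unit ball.

*The first two layers.* We have $W_1=SN^{1/6}\hat\delta_1\hat v_0^\top+O_*(\Lambda N^{-1/6})$. Hence

$$z_1(x)=z_1^\circ+\alpha(x)\hat\delta_1+O_*(\Lambda N^{-1/6}),\qquad|\alpha(x)|\lesssim N^{1/6}. \tag{16}$$

Since $\|\hat\delta_1\|_\infty\lesssim N^{-1/2}$, Taylor's formula gives

$$h_1(x)-h_1^\circ=\alpha(x)\phi'(z_1^\circ)\hat\delta_1+O_*(\Lambda N^{-1/6}).$$

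By Lemma 2(a), the overlaps of $\phi'(z_1^\circ)\delta_1$ with $v_1$ and with $h_1^\circ$ are $O_*(N^{-1/2})$. Apart from the two terms of $S\,\Xi_{W_2}$, the matrix $W_2$ is $O_*(\Lambda N^{-1/4})$. Thus

$$
\begin{aligned}
&W_2(h_1(x)-h_1^\circ)=\iota(x)\hat\delta_2+O_*(\Lambda N^{-1/12}),\\
&\iota(x)=SN^{1/4}\hat v_1^\top(h_1(x)-h_1^\circ)=O_*(\Lambda N^{1/12}).
\end{aligned}\tag{17}
$$

So Lemma 5 applies with $\rho\lesssim\Lambda N^{-1/4}$. Part (a) covers both the gates at $x$ and the secant gates between $x$ and $x'$.

*The common part of the back gradient.* Let $\mu^\star$ have the blocks $\pi_l^\star\phi(\mathsf z_{l-1}^\star)^\top$ for $W_l$, $l\ge2$, where $\mathsf z_1^\star=z_1^\circ$. Let its block for $a$ be $\phi(\mathsf z_L^\star)$, and let its other blocks be zero. It has the stated size. By Lemma 5, the back gradient of $g(x)$ is $\mu^\star+O_*(\Lambda N^{1/4})$. By parity, $(\psi_L^\star)^\top\phi(\mathsf z_L^\star)=O_*(1)$, so $|g(x)|\lesssim\Lambda N^{1/4}$.

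*The variation of the back gradient.* Let $\Delta z_l=z_l(x)-z_l(x')$. With the secant gates, $\Delta z_l=\Theta_{l,2}\Delta z_2$. By (17) and Lemmas 4 and 5, for $l\ge2$,

$$\|\Delta z_l\|\lesssim\Lambda N^{1/12},$$

$$\|\Delta z_l\|_\infty\lesssim\Lambda N^{1/12}\big(N^{-1/2}+\Lambda N^{-1/4}\big)+\Lambda N^{-1/12}\lesssim\Lambda N^{-1/12}.$$

The first estimate bounds $Pg(\theta)$. Together they give

$$\|\Delta z_l\,\psi_l\|\le\|\psi_l^\star\|_\infty\|\Delta z_l\|+\|\psi_l-\psi_l^\star\|\|\Delta z_l\|_\infty\lesssim\Lambda^2N^{-1/3}.$$

By (6) and the bound on $\Theta$, we get $\|\pi_l(x)-\pi_l(x')\|\lesssim\Lambda^2N^{-1/3}$ for $l\ge2$. Also $\|h_l(x)-h_l(x')\|\lesssim N^{1/6}$ for $l\ge1$, and $\|h_l\|\le B\sqrt N$. So the back gradients at $x$ and $x'$ differ by $O_*(\Lambda^2N^{1/6})$.

*The front gradient.* Put $\kappa=\hat\delta_2^\top\pi_2^\star$, which is at least $1/C$ by (15). Then

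$$\psi_1=W_2^\top\pi_2=S\kappa N^{1/4}\hat v_1+O_*(\Lambda).$$

Using (16) and $\|\hat v_1\|_\infty\lesssim N^{-1/2}$, we obtain

$$\pi_1(x)=\pi_1^\star+O_*(\Lambda),\qquad\pi_1^\star:=S\kappa N^{1/4}\phi'(z_1^\circ)\hat v_1. \tag{18}$$

This vector has the stated size, since $\mathbb E\phi'(b)^4>0$. As $h_0(x)=\xi(x)+O_*(\Lambda N^{-1/6})$,

$$\nabla_{W_1}g(x)=\pi_1^\star\,\xi(x)^\top+O_*(\Lambda N^{1/12}).$$

The gradient in $b_1$ varies by $O_*(\Lambda)$ between inputs. Since $\hat\delta_1^\top\pi_1^\star\lesssim N^{-1/4}$, we have $\psi_0=W_1^\top\pi_1=O_*(\Lambda N^{1/6})$, and this bounds the gradient in the input layer. The whole front gradient is $O_*(N^{1/4})$.

*Conclusion.* We have shown that $\tilde D$ differs from the map $\Delta\mapsto PH\Delta_{W_1}^\top\pi_1^\star$ by $O_*(\Lambda^2N^{1/6})$, and by $O_*(\Lambda N^{1/12})$ on the $W_1$ block. We have also shown that $\mu=\mu^\star+O_*(\Lambda N^{1/4})$. Multiplying by $\Omega$ gives the bounds on $A(\theta)-A^\star$.

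Finally, the two terms of $A^\star$ involve disjoint parameter blocks, so

$$\|(A^\star)^\top\gamma\|^2=N^{-1/2}\|\pi_1^\star\|^2\|H^\top P\gamma\|^2+N^{-1}\|\mu^\star\|^2(\mathbf 1^\top\gamma)^2.$$

Since $HH^\top\succeq I$, this lies between $\|\gamma\|^2/C$ and $O_*(\|\gamma\|^2)$. ∎
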